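# BAYESIAN SUPERRESOLUTION WITH INDEPENDENT PIXELS: A SHARP THRESHOLD FOR DISCRETE–CONTINUOUS PRIORS

Claude

*Autonomous unpublished manuscript*

We observe $k\sim\alpha n$ noisy Fourier coefficients of an image whose $n$ pixels are drawn independently from a known law $F$ of finite variance. Let $p$ be the nonatomic mass of $F$. We prove that, if $\alpha>p$ and the level $\sigma$ of the isotropic noise tends to $0$, however slowly, the posterior determines any given pixel with an error of order $\sigma$ in probability. This holds in every dimension when the observed frequencies fill a fixed aperture, of any shape, with negligible boundary. On grids of prime side it holds for *every* set of frequencies if $F$ has a single atom, and otherwise for every set containing a cube of proportional size. The threshold $p$ is sharp when $F$ has no singular continuous part. In the same settings, for nonnegative images with a fraction $s\in(0,1)$ of nonzero pixels, maximum entropy reconstructions that enforce only positivity fail below $2s/(1+s)$, which exceeds $p$. The main tool is a sharp uncertainty principle for a random support and an arbitrary spectrum.

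*Key words and phrases.* Superresolution, moment problems, maximum entropy on the mean, information dimension, uncertainty principle.

## 1. Introduction.

**1.1. *The inverse problem.*** Let $G=(\mathbb Z/L\mathbb Z)^d$ be a grid of $n=L^d$ pixels, placed at the points $x/L$ of the unit torus. We wish to reconstruct

$$\nu_n=\frac1n\sum_{x\in G}Z_x\delta_{x/L},\tag{1.1}$$

where the $Z_x$ are independent with law $F$, from the trigonometric moments

$$Y=\int\phi\,d\nu_n+\frac{\sigma}{\sqrt n}\,W.\tag{1.2}$$

Here $\phi=(\phi_1,\dots,\phi_k)$ lists the sines and cosines whose frequencies lie in a symmetric set $\Omega\subset G$ with $k$ elements. They are orthonormal for the uniform probability on the grid. The noise $W$ is independent of $Z$ and spherically symmetric, with $\mathbb E|W|^2\le k$.

Gamboa and Gassiat (1997) used the prior (1.1) to give a Bayesian meaning to regularization. For fixed $k$, and under a uniqueness condition, they showed that the Bayesian estimator has the same limit as the maximum entropy on the mean (MEM) estimator. One of their aims was to explain superresolution, and for this they chose priors with an atom at $0$. To resolve individual pixels, however, $k$ must grow with $n$. We take $k/n\to\alpha$ and ask three questions.

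1. *How many moments does superresolution require?* The classical results treat the worst case over supports that are sparse, separated or made of bounded clusters. See Donoho (1992), Donoho, Johnstone, Hoch and Stern (1992), Candès and Fernandez-Granda (2014), Morgenshtern and Candès (2016) and Diab and Batenkov (2026). A sample from (1.1) has clusters of unbounded size. In compressed sensing, Wu and Verdú (2010, 2012) showed that the optimal rate for a discrete–continuous law is its continuous mass, which is its Rényi information dimension. This rate is attained by Gaussian matrices, by spatially coupled matrices [Donoho, Javanmard and Montanari (2013)] and by rows of a Hadamard matrix selected for the prior [Haghighatshoar and Abbe (2017)]. In an ill-posed problem the operator is imposed, and it may erase all the high frequencies.

2. *Does it matter which moments are observed?* For prime $n$, every minor of the Fourier matrix is nonzero [Chebotarev's theorem; see Tao (2005)], but this gives no stability. The stable uncertainty principles of Candès and Romberg (2006) and Tropp (2008) lose logarithmic factors when one of the two sets is arbitrary. The limiting singular values are known when both sets are random [Farrell (2011)].

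3. *Does maximum entropy remain equivalent to the Bayesian method?*

**1.2. *The two estimators and their thresholds.*** The Bayesian estimator is

$$\hat\nu_n^{\rm bay}=\mathbb E[\nu_n\mid Y].\tag{1.3}$$

If $W$ is uniform on the ball of radius $\sqrt k$, the posterior is the prior conditioned on $|\int\phi\,d\nu_n-Y|\le\sigma\sqrt{k/n}$. Then (1.3) is exactly the estimator of Gamboa and Gassiat. Their MEM estimator has the form

$$\hat\nu_{n,v}=\frac1n\sum_{x\in G}\psi'\big(\langle v,\phi(x/L)\rangle\big)\delta_{x/L},\tag{1.4}$$

where $\psi$ is the log-Laplace transform of the prior and $v\in\mathbb R^k$ depends on the data.

Let $F$ have finite variance and nonatomic mass $p$. Suppose that $\Omega$ discretizes a fixed aperture with negligible boundary, or that $L$ is prime. In the second case $\Omega$ is arbitrary, except that it must contain a cube of proportional size if $F$ has several atoms. We prove the following statements.

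1. If $\alpha>p$ and $\sigma\to0$, the posterior of a pixel contracts at the rate $\sigma$, and $\hat\nu_n^{\rm bay}$ is consistent in total variation (Theorem 2.1).
2. If $\alpha<p$ and $F$ has no singular continuous part, no estimator is consistent in this sense, even from exact data (Theorem 2.2).
3. Let $F$ be carried by $\mathbb R_+$, with $s=1-F(\{0\})\in(0,1)$, and let $\psi'$ have range $(0,\infty)$. If $\alpha<2s/(1+s)$, no choice of $v$ makes (1.4) consistent (Theorem 2.3).

Thus a low-pass instrument attains the Wu–Verdú threshold. For a prior with one atom and a density, on a prime grid, the threshold is the same for all choices of frequencies. Since $p\le s<2s/(1+s)$, the Bayesian method and MEM differ on a whole interval of values of $\alpha$. Three priors considered by Gamboa and Gassiat illustrate this.

1. *Shannon entropy.* For the Poisson law of mean $1$, the Bayesian estimator resolves the pixels through an arbitrarily small fixed aperture. MEM needs more than $77\%$ of all frequencies.
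2. *The Poissonized exponential law.* Here $F(\{0\})=1/e$. The Bayesian threshold is $1-1/e\approx0.63$, and MEM again needs more than $0.77$.
3. *Burg entropy.* The exponential law has $p=1$, and no superresolution occurs.

The proofs rest on an uncertainty principle (Theorems 2.4 and 2.5), which we obtain by combining a count of dimensions with a zero–one law. Kudekar et al. (2017) used such a scheme for doubly transitive codes. Our operators are in general invariant only under translations, and small shifts of the spectrum replace the missing symmetry. For arbitrary frequency sets we also use the argument of Friedgut (1998) on influential variables. It leads to an identity akin to subordination in free probability.

The statistical part borrows three further ideas. Szegő's theorem was applied to finitely valued processes by Borichev, Sodin and Weiss (2018). Our use of the chain rule is a variant of the pinning argument of Montanari (2008), arranged so that no pixel has to be revealed. The link between positivity and faces of polytopes is that of Donoho and Tanner (2005).

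Section 2 gives the precise statements, and Section 3 proves them.

## 2. Thresholds for the Bayesian and MEM reconstructions.

**2.1. *Notation and assumptions.*** The dimension $d$ and the law $F$ on $\mathbb R$ are fixed, and $F$ has finite variance. We write $p$ for the mass of its nonatomic part and $p_{\rm ac}$ for the mass of its absolutely continuous part.

Limits are taken along a sequence $L\to\infty$ with $k/n\to\alpha$. The set $\Omega$, the level $\sigma\ge0$ and the law of $W$ may depend on $L$. The model is invariant under translations, so we state results for the pixel $0$. The notation $X=O_P(\sigma)$ means that
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P(|X|>K\sigma)=0.$$
The total variation norm is $\|\cdot\|$, and the $\ell^2$ norm is $|\cdot|$. A *Bernoulli$(r)$ set* contains each point independently with probability $r$.

ASSUMPTION (H1). One of the following holds.

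(a) The smallest prime factor of $L$ tends to infinity.

(b) $\Omega=\{\omega\in G:\omega/L\in B\}$, where $B\subset(\mathbb R/\mathbb Z)^d$ is a fixed symmetric set whose boundary has measure zero.

Some such condition is needed to exclude aliasing. If $d=1$, $L$ is even and $\Omega$ consists of the even frequencies, then exchanging $Z_0$ and $Z_{L/2}$ leaves the data unchanged.

ASSUMPTION (H2). One of the following holds.

(a) $F$ has at most one atom.

(b) For some $\delta>0$ and all large $L$, the set $\Omega$ contains a translate of $\{0,\dots,\lfloor\delta L\rfloor\}^d$.

When $\alpha>0$, (H1)(b) implies (H2)(b).

**2.2. *The threshold theorem for $\hat\nu_n^{\rm bay}$.*** Let $Z'$ be a draw from the posterior law of $Z$, conditionally independent of $Z$ given $Y$.

THEOREM 2.1. *Assume (H1) and (H2). If $\alpha>p$ and $\sigma\to0$, then*
$$Z_0'-Z_0=O_P(\sigma)\qquad\text{and}\qquad\mathbb E\|\hat\nu_n^{\rm bay}-\nu_n\|\to0.$$

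THEOREM 2.2. *Let $\alpha<p_{\rm ac}$, and let $\sigma\ge0$ be arbitrary.*

(i) *There is $c>0$ such that, for large $n$, every estimator satisfies $\mathbb P(|\hat Z_0-Z_0|>c)\ge c$.*

(ii) *If (H1) holds and the absolutely continuous part of $F$ has an almost everywhere continuous density, then*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{\hat Z_0}\mathbb P\big(|\hat Z_0-Z_0|\le\delta,\ Z_0\text{ is not an atom of }F\big)=0.$$

REMARKS. (i) No relation between $\sigma$ and $n$ is imposed in Theorem 2.1. In particular, the amplification of the noise at a typical pixel does not grow with $n$.

(ii) The rate is in probability, not in mean square. We make no claim about the cost of computing the posterior.

(iii) We leave open the range $p_{\rm ac}\le\alpha\le p$, which is a single point when $F$ has no singular continuous part. We also do not know whether (H2) can be dropped.

**2.3. *A lower bound for MEM.*** Let $\psi'$ be any increasing homeomorphism from an interval $(-\infty,b)$, $b\le\infty$, onto $(0,\infty)$. It need not be related to $F$. This covers every $\psi$ allowed by the standing assumptions of Gamboa and Gassiat (1997, Section 2.1).

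THEOREM 2.3. *Assume (H1). Let $F$ be carried by $\mathbb R_+$, with $s=1-F(\{0\})\in(0,1)$. If $\alpha<2s/(1+s)$, then*
$$\liminf_{n\to\infty}\mathbb E\inf_v\|\hat\nu_{n,v}-\nu_n\|>0,$$
*where the infimum is over all $v$ for which (1.4) is defined.*

**2.4. *The uncertainty principle.*** We begin with infinite groups. Let $\Gamma$ be a countably infinite torsion-free abelian group, for instance $\mathbb Z^d$. Let $B$ be a measurable subset of its dual, with normalized Haar measure $|B|$. A function $f\in\ell^2(\Gamma)$ has *spectrum in $B$* if $\hat f$ vanishes almost everywhere off $B$.

THEOREM 2.4. *Let $S\subset\Gamma$ be a Bernoulli$(r)$ set, $0<r<1$.*

(i) *If $r<|B|$, then almost surely some $f$ with spectrum in $B$ vanishes on $S\setminus\{0\}$ and has $f(0)=1$.*

(ii) *If $r\ge|B|$, then almost surely no nonzero $f$ with spectrum in $B$ vanishes on $S$.*

No regularity of $B$ is required. On the real line, Olevskii and Ulanovskii (2008) constructed special uniqueness sets for measurable spectra. For $\Gamma=\mathbb Z$, the same count of dimensions arises for the Gaussian erasure channel [Tulino, Verdú, Caire and Shamai (2007)].

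The finite version may be read as a stable form of Chebotarev's theorem at a typical point of a random support. Let $V\subset\mathbb R^G$ be the space of real functions with frequencies in $\Omega$.

THEOREM 2.5. *Assume (H1), and let $S\subset G$ be a Bernoulli$(r)$ set with $0<r<\alpha$. For each $\eta>0$ there is $C<\infty$ such that, for large $n$, with probability at least $1-\eta$, some $g\in V$ satisfies*
$$g(0)=1,\qquad g=0\ \text{on }S\setminus\{0\},\qquad\sum_{x\in G}g(x)^2\le C.$$

## 3. Proofs.

Theorems 2.4 and 2.5 are proved last, independently of Sections 3.1–3.4.

Let $\Pi$ be the orthogonal projection onto $V$, and let $(e_x)$ be the standard basis. After a change of coordinates, (1.2) becomes $Y=\Pi Z+\sigma W$, where $W\in V$ and $\mathbb E\langle g,W\rangle^2\le|g|^2$ for every $g$.

For $S\subset G$, let $D_S$ be multiplication by the indicator of $S$. Let $Q_S$ be the orthogonal projection onto $\{g\in V:g|_S=0\}$. For $t>0$ put $Q_S^t=\Pi(I+t\Pi D_S\Pi)^{-1}\Pi$, so that

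$$\langle Q_S^tu,u\rangle=\min_{v\in\mathbb R^S}\big\{|\Pi(u-v)|^2+|v|^2/t\big\}.\tag{3.1}$$

These operators decrease in $S$ and in $t$, and they tend to $Q_S$ as $t\to\infty$. Set
$$q^t=Q^t_{S\setminus\{0\}}(0,0),\qquad q=Q_{S\setminus\{0\}}(0,0).$$
The least value of $|g|^2$ in Theorem 2.5 is $1/q$, so that theorem says that $1/q=O_P(1)$.

Let $M_S$ be the restriction of $D_S\Pi D_S$ to $\mathbb R^S$. By (3.1) and the Schur complement formula, the diagonal entry of $(I+tM_S)^{-1}$ at $x$ is $(1+tQ^t_{S\setminus\{x\}}(x,x))^{-1}$. For a Bernoulli$(r)$ set we therefore have

$$\frac1n\,\mathbb E\operatorname{tr}(I+tM_S)^{-1}=r\,\mathbb E\frac1{1+tq^t}.\tag{3.2}$$

We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. We use Fano's inequality in the following form. If a discrete variable has a fixed law of finite entropy, its conditional entropy tends to $0$ with the probability of guessing it wrongly.

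**3.1. *Proof of Theorem 2.1.*** Choose a finite set $A$ of atoms with $F(A^c)<\alpha$. It is nonempty because $\alpha\le1$. The *label* of the pixel $x$ is $\Xi_x=Z_x$ if $Z_x\in A$, and $\Xi_x=*$ otherwise. The following result is proved in Section 3.2.

PROPOSITION 3.1. *Under the assumptions of Theorem 2.1, and for any such $A$, we have $H(\Xi\mid Y)=o(n)$.*

To pass from this global statement to a single pixel, we perturb the image in a way that the statistician can simulate.

STEP 1 (*probes*). Fix $0<\varepsilon<\alpha-F(A^c)$ and $b\ge1$. Let $\beta_x$ be Bernoulli$(\varepsilon)$ and let $\xi_x$ be uniform on $[0,b]$. All these variables are independent of each other and of $(Z,W)$. Put
$$\tilde Z_x=Z_x+\beta_x\xi_x,\qquad\tilde Y=\Pi\tilde Z+\sigma W,$$
and let $\tilde\Xi$ be the labels of $\tilde Z$. One can compute $\tilde Y$ from $Y$ and the probes $(\beta,\xi)$. The law $\tilde F$ of $\tilde Z_x$ has the same atoms as $F$, and $\tilde F(A^c)<\alpha$.

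Order the pixels. The chain rule gives
$$h_n:=H(\tilde\Xi\mid\tilde Y)\ge I(\tilde\Xi;\xi\mid\tilde Y,\beta)\ge\varepsilon\sum_xI\big(\tilde\Xi;\xi_x\mid\tilde Y,\beta,(\xi_y)_{y<x},\{\beta_x=1\}\big).$$
Some term of the sum is at most $h_n/(\varepsilon n)$. After translating the order, we may suppose that it is the term $x=0$. From now on we condition on $\beta_0=1$, which does not affect $(Z,Y)$. With $\mathcal G=(\tilde Y,\beta,(\xi_y)_{y<0})$, we have

$$I(\tilde\Xi;\xi_0\mid\mathcal G)\le\frac{h_n}{\varepsilon n}.\tag{3.3}$$

Now $\tilde\Xi_0=*$ almost surely. Thus $\tilde\Xi$ does not depend on $(Z_0,\xi_0)$, and $\mathcal G$ depends on this pair only through $\tilde Z_0$.

Away from $0$, the set $\{x:\tilde\Xi_x=*\}$ is Bernoulli$(\tilde F(A^c))$. Let $g\in V$ be the function of least norm that equals $1$ at $0$ and vanishes on the rest of this set. Define

$$T(\tilde\Xi,\tilde Y):=\langle g,\tilde Y\rangle-\sum_{x:\,\tilde\Xi_x\ne*}g(x)\tilde\Xi_x=\tilde Z_0+\sigma\langle g,W\rangle,\tag{3.4}$$

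with $T=0$ if there is no such $g$. Since $W$ is independent of $g$, Theorem 2.5 gives $T-\tilde Z_0=O_P(\sigma)$. This step has not used Proposition 3.1.

STEP 2 (*an estimator*). Fix $\gamma>0$ and take $b\ge\mathbb E|Z_0|/\gamma$. Draw $\tilde\Xi'$ from the conditional law of $\tilde\Xi$ given $\mathcal G$, with fresh randomness. Put
$$\hat Z_0=T(\tilde\Xi',\tilde Y)-\xi_0,\qquad\Delta=\hat Z_0-Z_0=T(\tilde\Xi',\tilde Y)-\tilde Z_0.$$
Then $\hat Z_0$ is a randomized estimator based on $Y$.

Proposition 3.1, applied to $\tilde F$, gives $h_n=o(n)$. By (3.3) and Pinsker's inequality, the total variation distance between the laws of $(\mathcal G,\xi_0,\tilde\Xi')$ and $(\mathcal G,\xi_0,\tilde\Xi)$ tends to $0$. In view of (3.4), there is $K$ such that, for large $n$ and every $a$,

$$\mathbb P(|\hat Z_0-a|\le K\sigma)\ge F(\{a\})-2\gamma.\tag{3.5}$$

On the other hand, the law of $(Z_0,\tilde Z_0)$ is within total variation distance $\gamma$ of the product of $F$ and the uniform law on $[0,b]$. The error $\Delta$ depends on $(Z_0,\xi_0)$ only through $\tilde Z_0$. Hence the law of $(Z_0,\Delta)$ is within $2\gamma$ of the product of its marginals, and (3.5) gives

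$$\mathbb E\,F\big([a-\Delta-K\sigma,\ a-\Delta+K\sigma]\big)\ge F(\{a\})-4\gamma.\tag{3.6}$$

STEP 3 (*the error is small*). Let $m$ be the largest mass of an atom. Let $a_-$ and $a_+$ be the leftmost and rightmost atoms of mass $m$. All sufficiently short intervals have mass at most $m+\gamma$. Those that contain no atom of mass $m$ have mass at most $m-c$, where $c>0$ depends only on $F$.

Take $a=a_+$ in (3.6). If $\Delta<-K\sigma$, the interval lies strictly to the right of $a_+$. So for large $n$,
$$m-4\gamma\le m+\gamma-c\,\mathbb P(\Delta<-K\sigma).$$
The choice $a=a_-$ bounds the other tail. Thus $\mathbb P(|\hat Z_0-Z_0|>K\sigma)\le10\gamma/c$.

The pairs $(\hat Z_0,Z_0')$ and $(\hat Z_0,Z_0)$ have the same law. Therefore $\mathbb P(|Z_0'-Z_0|>2K\sigma)\le20\gamma/c$, which proves the first assertion. The second follows by uniform integrability, since
$$\mathbb E\|\hat\nu_n^{\rm bay}-\nu_n\|=\mathbb E\big|\mathbb E[Z_0\mid Y]-Z_0\big|\le\mathbb E|Z_0'-Z_0|.\qquad\square$$

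**3.2. *Proof of Proposition 3.1.***

CASE 1: (H2)(a) *holds.* We may suppose that the atom is $0$ and that $p>0$. Let $S$ and $S'$ be the supports of $Z$ and $Z'$. Each is a Bernoulli$(p)$ set. Since $Q_{S'}Z'=0$,
$$\mathbb E|Q_{S'}Z|^2\le\mathbb E|\Pi(Z-Z')|^2\le4\sigma^2n.$$
Put $\tau=\sigma+1/n$. Then $|Q_{S'}Z|^2\le\tau n$ with probability tending to $1$.

Fix $\theta>0$. Condition on $S$, and consider a deterministic set $R$ with $\sum_{x\in S}Q_R(x,x)\ge2\theta n$. Projecting out $j$ dimensions reduces $\sum_{x\in S}|Q_Re_x|^2$ by at most $j$. So we can choose successively $m=\lfloor\theta n\rfloor$ points $x_j\in S$ such that $Q_Re_{x_j}$ is at distance at least $\sqrt\theta$ from the span of the preceding vectors. Orthonormalization gives $u_1,\dots,u_m$ in the range of $Q_R$ with
$$u_j(x_i)=0\quad(i<j),\qquad|u_j(x_j)|\ge\sqrt\theta.$$

If $|Q_RZ|^2\le\tau n$, then at least $m/2$ indices satisfy $\langle u_j,Z\rangle^2\le2\tau n/m$. Expose first the other coordinates of $Z$, and then $Z_{x_m},\dots,Z_{x_1}$ in this order. The inequality with index $j$ confines $Z_{x_j}$ to an interval whose length tends to $0$. Its conditional probability is at most some $\kappa_n\to0$, because the law of $Z_{x_j}$ given $S$ has no atom.

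A union bound over $R$ and over the set of indices gives $2^n2^m\kappa_n^{m/2}\to0$. Hence $\sum_{x\in S}Q_{S'}(x,x)<2\theta n$ with probability tending to $1$. As $\theta$ is arbitrary,
$$\mathbb E\big[1_{\{0\in S\}}Q_{S'}(0,0)\big]\to0.$$
Theorem 2.5, applied to $S'$, now gives $\mathbb P(0\in S\setminus S')\to0$. By symmetry and Fano's inequality, $H(\Xi_0\mid Y)\to0$. Finally, $H(\Xi\mid Y)\le nH(\Xi_0\mid Y)$.

CASE 2: (H2)(b) *holds.* Translate the dyadic partitions of $\mathbb R$ so that no endpoint is an atom. Let $[z]_l$ be the interval of length $2^{-l}$ containing $z$. It suffices to argue along subsequences. We may therefore assume that $H([Z_0]_l\mid Y)$ has a limit $E_l$ for every $l$. We may also assume that $\Omega$ contains every $\omega$ with $\omega/L\in B_0$, where $B_0$ is the union of a fixed cube and its reflection.

*The nondecreasing sequence $E_l$ is bounded.* Use the probes of Step 1 with $b=1$, together with the trivial bound $h_n\le n\log(|A|+1)$. Let $\mathcal G(u)$ be the value of $\mathcal G$ when $\tilde Z_0$ is replaced by $u$. For known $a$, one passes from $\mathcal G(u)$ to $\mathcal G(u+a)$ by adding $a\Pi e_0$ to $\tilde Y$.

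Fix $a\in A$. Conditioning on the indicator of $\{Z_0=a\}$ increases the information in (3.3) by at most $\log2$. Keeping only the event $\{Z_0=a\}$, we get
$$I\big(\tilde\Xi;\xi_0\mid\mathcal G(\xi_0)\big)\le C_0:=\frac{\varepsilon^{-1}\log(|A|+1)+\log2}{F(\{a\})}.$$
By (3.4), the pair $(\tilde\Xi,\mathcal G(\xi_0))$ determines $\xi_0$ up to an error that tends to $0$ in probability. For fixed $l$, Fano's inequality gives

$$H\big(\lfloor2^l\xi_0\rfloor\mid\mathcal G(\xi_0)\big)\le C_0+o(1).\tag{3.7}$$

Write $Z_0+\xi_0=J+U$, with $J$ an integer and $U\in[0,1)$. The variable $U$ is uniform and independent of the random map $\mathcal G(\cdot)$. So (3.7) holds with $U$ in place of $\xi_0$. Moreover, $\mathcal G(U)$ can be computed from $Y$, $J$ and the probes. Given $J$, $\xi_0$ and $\lfloor2^lU\rfloor$, at most two values of $[Z_0]_l$ are possible. The probes are independent of $(Z,Y)$, so
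$$E_l\le H(J)+C_0+\log2\qquad\text{for all }l.$$

*Prediction.* Order $\mathbb Z^d$ lexicographically. We use Szegő's theorem in the form of Helson and Lowdenslager (1958); see Rudin (1962, Chapter 8). For integrable $w\ge0$ on the torus, it states that
$$\inf_g\int|\hat g|^2w=\exp\int\log w,$$
where $g$ ranges over the finitely supported functions with $g(0)=1$ and $g(x)=0$ for $x>0$. For $w=1_{B_0^c}$ the infimum is $0$. Since $B_0$ is symmetric, $g$ can be taken real. By convergence of Riemann sums, we can make $\limsup_n|(I-\Pi)g|$ as small as we wish. Now
$$Z_0=\langle g,Y\rangle-\sum_{x<0}g(x)Z_x+\langle(I-\Pi)g,Z\rangle-\sigma\langle g,W\rangle.$$
The third term has known mean and variance $|(I-\Pi)g|^2\operatorname{Var}Z_0$. The second is known within $2^{-l'}\sum_x|g(x)|$ once the $[Z_x]_{l'}$, $x<0$, are known.

Given $l$ and $\gamma>0$, we may therefore choose first $g$ and then $l'>l$ so that, by Fano's inequality,
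$$\limsup_nH\big([Z_0]_l\ \big|\ Y,\ [Z_x]_{l'}\text{ for }x\in\operatorname{supp}g\setminus\{0\}\big)\le\gamma.$$

For all but $o(n)$ pixels $x$, the set $x+\operatorname{supp}g$ lies in $\{0,\dots,L-1\}^d$. The chain rule in lexicographic order gives
$$\begin{aligned}H([Z]_{l'}\mid Y)&\le\sum_xH\big([Z_x]_l\mid Y,([Z_y]_{l'})_{y<x}\big)+\sum_xH\big([Z_x]_{l'}\mid Y,[Z_x]_l\big)\\&\le n(\gamma+E_{l'}-E_l)+o(n).\end{aligned}$$
It follows that
$$\limsup_n\frac1nH(\Xi\mid Y)\le H(\Xi_0\mid[Z_0]_l)+\gamma+\sup_jE_j-E_l.$$
Let $\gamma\to0$ and $l\to\infty$. The first term tends to $0$ by martingale convergence, and $\sup_jE_j-E_l$ tends to $0$ because $(E_l)$ is bounded. $\square$

**3.3. *Proof of Theorem 2.2.*** Fix $r\in(\alpha,p_{\rm ac})$. In each part we write $F=rF_1+(1-r)F_2$ and let $S$ be the Bernoulli$(r)$ set of pixels drawn from $F_1$.

(i) This is a standard volume argument. Choose $F_1$ with density at most $M$ and support in $[-M,M]$, for some $M\ge1$. By translation, an estimator of $Z_0$ yields estimators $\hat Z_x$ of all pixels with the same error law. Truncate them to $[-M,M]$, which can only reduce the errors on $S$.

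Condition on $S$, on $W$ and on the pixels outside $S$. The estimator is then constant on the cosets of $\ker\Pi\cap\mathbb R^S$, a subspace of codimension $j\le k$ in $\mathbb R^S$. Let $\rho<1$, and consider the set of $z\in[-M,M]^S$ on which $\sum_{x\in S}(\hat Z_x-z_x)^2\le\rho^2n$. It meets each coset inside a ball of radius $\rho\sqrt n$. Its projection onto the orthogonal complement lies in a ball of radius $M\sqrt n$.

In any dimension, a ball of radius $\sqrt n$ has volume at most $e^{\pi n}$. So this set has probability at most $M^{2n}e^{2\pi n}\rho^{|S|-k}$. Since $(|S|-k)/n\to r-\alpha>0$ in probability, the bound tends to $0$ for small $\rho$. Hence, for every $c>0$,
$$\rho^2-o(1)\le c^2+4M^2\,\mathbb P(|\hat Z_0-Z_0|>c).$$
Taking $c$ small proves (i).

(ii) The hypothesis allows us to choose $F_1$ with density $h^2$, where $h\in C_c^1(\mathbb R)$. Apply Theorem 2.5 to $G\setminus\Omega$ and $G\setminus S$, which is possible since $1-r<1-\alpha$. With probability at least $1-\eta$, it provides $u$ supported in $S\cup\{0\}$ with $\Pi u=0$, $u(0)=1$ and $|u|^2\le C$.

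Adding $t$ to $Z_0$ then has the same effect on $Y$ as subtracting $tu(x)$ from each $Z_x$, $x\in S\setminus\{0\}$. The squared Hellinger distance is subadditive over products. Therefore the laws of $Y$ given $Z_0=z$ and given $Z_0=z+t$ are within total variation distance $\eta+|t|\sqrt C\,\|h'\|_2$.

Cover a set of $F$-mass $1-\eta$ by $N$ disjoint intervals, so short that this bound is at most $2\eta$ within each. The number $N$ does not depend on $n$. On each interval, replace the conditional law of $Y$ by a fixed one. If $F_c$ is the nonatomic part of $F$, the probability in (ii) is then at most
$$3\eta+N\sup_aF_c([a-\delta,a+\delta]).$$
Let $\delta\to0$ and then $\eta\to0$. $\square$

**3.4. *Proof of Theorem 2.3.*** Enlarging $\Omega$, or $B$, only enlarges $V$. We may thus suppose that $s<\alpha<2s/(1+s)$. Let $S$ be the support of $Z$, and fix a small $\eta>0$.

STEP 1 (*an accurate reconstruction yields a face*). By (3.2) and Theorem 2.5, there is $\tau>0$ such that, for large $n$ and with probability at least $3/4$, the matrix $M_S$ has at most $\eta n$ eigenvalues below $\tau$. Let $P_0$ be the corresponding spectral projection. Also, for large $M$ and with probability tending to $1$, we have $Z_x\in[2/M,M]$ at all but $\eta n/2$ points of $S$.

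Suppose that both events occur and that $\|\hat\nu_{n,v}-\nu_n\|\le c$. Put $h(x)=\langle v,\phi(x/L)\rangle$, so that $h\in V$. Then $|\psi'(h(x))-Z_x|\le2c/\eta$ at all but $\eta n/2$ pixels. For small $c$ it follows that:

- $|h|\le M_0$ on a set $S_1\subset S$ with $|S\setminus S_1|\le\eta n$, where $M_0$ does not depend on $c$;
- $h\le-M_1$ at all but $\eta n$ points outside $S$, where $M_1\to\infty$ as $c\to0$.

Consider the polytope of vectors $\lambda\in[-1/\eta,1]^S$ with $P_0(\lambda h1_{S_1})=0$. It contains $0$, so it has a vertex with $\sum_x\lambda_x\ge0$. At this vertex, at most $\eta n$ coordinates lie strictly between the bounds, and at most $\eta n$ equal $-1/\eta$. All the others equal $1$.

Put $u=\lambda h1_{S_1}$ and $g=\Pi M_S^{-1}u$, with the inverse taken on $\ker P_0$. Then $g\in V$, $g=u$ on $S$, and $|g|^2\le M_0^2n/(\eta^2\tau)$. For small $c$, we have $|g(x)|<M_1$ at all but $\eta n$ pixels. So $h-g$ vanishes at all but $3\eta n$ points of $S$, and it is negative at all but $2\eta n$ points outside $S$.

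Let $R=\{h-g=0\}$ and $N=\{h-g>0\}$. The function $h-g$ exposes a proper face of the cone generated by $\{\Pi e_x:x\notin N\}$. This face and $N$ together determine $R$. The dimension $j$ of the face is the rank of $\{\Pi e_x:x\in R\}$. Since $M_S$ has rank at least $|S|-\eta n$,

$$|N|\le5\eta n,\qquad|R\triangle S|\le5\eta n,\qquad\big|j-|S|\big|\le6\eta n.\tag{3.8}$$

STEP 2 (*there are too few faces*). For $J\subset\{1,\dots,n\}$, let $\operatorname{odd}(J)$ be the number of maximal runs of odd length in $J$. Let $f_j$ be the number of sets $J$ with $|J|=j$ and $|J|+\operatorname{odd}(J)\le k+1$. We claim that a cone of dimension at most $k$, with at most $n$ generators, has at most $f_j$ proper faces of dimension $j$.

If the cone has a lineality space of dimension $l$, take the quotient by it and then the product with $\mathbb R_+^l$. This does not increase the number of generators or decrease the number of such faces. So we may consider the cone over a polytope of dimension $D\le k-1$.

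By the upper bound theorem of McMullen (1970), the cyclic polytope with the same dimension and number of vertices has at least as many faces of each dimension. By Gale's evenness condition, its facets are the $D$-element sets of vertices whose interior runs all have even length [Ziegler (1995)]. Every subset $J$ of such a set satisfies $|J|+\operatorname{odd}(J)\le D+2$. This proves the claim.

For a Bernoulli$(s)$ set $J$,
$$\frac1n\,\mathbb E\big(|J|+\operatorname{odd}(J)\big)\to s+(1-s)^2\sum_{i\text{ odd}}s^i=\frac{2s}{1+s}>\alpha.$$
The bounded differences inequality gives $\sum_jf_js^j(1-s)^{n-j}\le e^{-c_0n}$ for large $n$, where $c_0>0$ does not depend on $\eta$. The probability that $S$ satisfies (3.8) for some $N$ and some face is therefore at most
$$\Big(\sum_{i\le5\eta n}\binom ni\Big)^2\big(s(1-s)\big)^{-6\eta n}e^{-c_0n}.$$
This tends to $0$ if $\eta$ is small enough. Hence $\inf_v\|\hat\nu_{n,v}-\nu_n\|\ge c$ with probability at least $3/4-o(1)$. $\square$

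**3.5. *Proof of Theorem 2.4.*** Let $\mathcal N_B(S)$ be the space of complex functions with spectrum in $B$ that vanish on $S$. Let $P_B$ be the orthogonal projection onto it.

STEP 1 (*dimensions*). Consider uniformly bounded operators $X=X_S$ that depend on $S$ equivariantly under translations. The trace $X\mapsto\mathbb E\,X(0,0)$ takes the same value on $X^*X$ and on $XX^*$. Define the von Neumann dimension of an equivariant closed subspace as the trace of its projection. By polar decomposition, the orthogonal complement of the kernel of $X$ and the closure of its range have equal dimension.

The functions with spectrum in $B$ form a space of dimension $|B|$, and $\ell^2(S)$ has dimension $r$. It follows that, for $B'\subset B$,

$$\dim\mathcal N_B(S)\ge|B|-r,\qquad\dim\mathcal N_B(S)-\dim\mathcal N_{B'}(S)\le|B\setminus B'|.\tag{3.9}$$

STEP 2 (*finite relations split*). We claim that the following holds almost surely.

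> If $u$ has finite support and $\sum_xu(x)f(x)=0$ for all $f\in\mathcal N_B(S)$, then every such $f$ vanishes on the support of $u$.

Since $\Gamma$ is countable and torsion-free, there is an injective homomorphism $\ell:\Gamma\to\mathbb R$. Let $\chi_\theta=e^{i\theta\ell}$ and $B_\theta=\{\chi\in B:\chi\chi_\theta\in B\}$. Translation is continuous in $L^1$ of the dual group, so $|B\setminus B_\theta|\to0$ as $\theta\to0$. By (3.9),
$$\mathbb E|(P_B-P_{B_\theta})e_x|^2\le|B\setminus B_\theta|\qquad\text{for all }x.$$
Along a suitable sequence $\theta\to0$, therefore, $P_{B_\theta}\to P_B$ strongly, almost surely.

Take $f\in\mathcal N_B(S)$ and put $f_\theta=P_{B_\theta}f$. Both $f_\theta$ and $\chi_\theta f_\theta$ belong to $\mathcal N_B(S)$. Thus
$$\sum_xu(x)\,\frac{\chi_\theta(x)-1}{i\theta}\,f_\theta(x)=0.$$
In the limit, $\ell u$ annihilates $\mathcal N_B(S)$. By iteration, so does the product of $u$ with any polynomial in $\ell$. Such polynomials can isolate each point of the support of $u$, and the claim follows.

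STEP 3 (*zero–one law*). Let $\mathcal A$ be the event that all functions of $\mathcal N_B(S\setminus\{0\})$ vanish at $0$. Let $\Lambda\ni0$ be finite. On $\mathcal A$, the linear form $f\mapsto f(0)$ on $\mathcal N_B(S\setminus\Lambda)$ is a combination of the forms $f\mapsto f(x)$, $x\in\Lambda\setminus\{0\}$.

Step 2 applies to $S\setminus\Lambda$, whose law is absolutely continuous with respect to that of $S$. So, up to a null set, $\mathcal A$ is the event that all functions of $\mathcal N_B(S\setminus\Lambda)$ vanish at $0$. It is therefore independent of $S\cap\Lambda$ for every finite $\Lambda$, and it has probability $0$ or $1$.

If $\mathbb P(\mathcal A)=1$, then $\dim\mathcal N_B(S)=0$, and (3.9) gives $r\ge|B|$. This proves (i).

For $r<|B|$, part (i) and translation invariance show that the restrictions to $S$ of functions with spectrum in $B$ are dense in $\ell^2(S)$. Hence $\dim\mathcal N_B(S)=|B|-r$. The dimension decreases with $r$, so it vanishes for $r\ge|B|$. This proves (ii). $\square$

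**3.6. *Proof of Theorem 2.5.*** Suppose that the theorem fails. Along a subsequence, there are then numbers $c_n\to0$ such that $\mathbb P(q\le c_n)$ is bounded away from $0$. In this proof, $\lim_n$ denotes the limit along a free ultrafilter on that subsequence.

STEP 1 (*reduction to fixed $t$*). It suffices to show that, for each $\eta>0$, there is $c>0$ with

$$\lim_n\mathbb P(q^t<c)\le\eta\qquad\text{for all integers }t\ge1.\tag{3.10}$$

Indeed, $\operatorname{tr}Q_S^t=k-|S|+\operatorname{tr}(I+tM_S)^{-1}$ and $\operatorname{tr}Q_S\ge k-|S|$. By (3.2),
$$(1-r)\,\mathbb E(q^t-q)\le r\,\mathbb E\frac1{1+tq^t}.$$
By (3.10), the limit in $n$ of the right side tends to $0$ as $t\to\infty$. Markov's inequality then gives $\lim_n\mathbb P(q<c/2)\le\eta$. For small $\eta$ this is a contradiction.

STEP 2 (*fixed apertures*). Assume (H1)(b), so that $\alpha=|B|$. Apply Theorem 2.4(i) on $\mathbb Z^d$, take the real part of $f$, and truncate it to a large box. Then use the convergence of Riemann sums. We obtain $C$, depending only on $\eta$, with the following property. For every $\theta>0$ and all large $n$, with probability at least $1-\eta$, some $f\in\mathbb R^G$ satisfies
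$$f(0)=1,\qquad f=0\ \text{on }S\setminus\{0\},\qquad|f|\le C,\qquad|(I-\Pi)f|\le\theta.$$
For $v$ supported in $S\setminus\{0\}$, we get
$$1=\langle f,e_0-v\rangle\le C|\Pi(e_0-v)|+\theta(1+|v|).$$
With $\theta=\min(1/2,C/\sqrt t)$, formula (3.1) gives $q^t\ge1/(8C^2)$. This is (3.10). In the remaining steps we assume (H1)(a).

STEP 3 (*few pixels matter*). For a function $f$ of $S$, put $\nabla_yf=f(S\setminus\{y\})-f(S\cup\{y\})$. The operator $\nabla_yQ^t$ is positive semidefinite, with rank at most one and norm at most one. Let $\iota_t(y)=\mathbb E\,\nabla_yQ^t(0,0)$. By translation invariance,
$$\sum_y\iota_t(y)=\mathbb E\operatorname{tr}\nabla_0Q^t\le1.$$
List the pixels as $y_{t,1},y_{t,2},\dots$ in decreasing order of $\iota_t$.

Consider an entry $f=Q_S^t(x,x')$. We have $|\nabla_yf|\le1$ and
$$\|\nabla_yf\|_1\le\tfrac12\big(\iota_t(y-x)+\iota_t(y-x')\big).$$
These norms sum to at most $1$. They are at most $1/j$ outside $\Lambda_j=\{x,x'\}+\{y_{t,1},\dots,y_{t,j}\}$.

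Expand $f$ in the orthonormal product basis of the Bernoulli measure. The terms of degree larger than $m$ have total squared norm at most $m^{-1}\sum_y\|\nabla_yf\|_2^2\le1/m$. By hypercontractivity [O'Donnell (2014), Chapter 10], the part of degree at most $m$ of any function $h$ has squared norm at most $C_r^m\|h\|_{4/3}^2$. Apply this to each $\nabla_yf$ with $y\notin\Lambda_j$, and use $\|\nabla_yf\|_{4/3}^2\le\|\nabla_yf\|_1^{3/2}$. We obtain

$$\big\|f-\mathbb E[f\mid S\cap\Lambda_j]\big\|_2^2\le\frac1m+\frac{C_r^m}{\sqrt j}.\tag{3.11}$$

So the left side tends to $0$ as $j\to\infty$, uniformly in $n$.

STEP 4 (*the limit group*). The ultraproduct of the groups $G$ is torsion-free by (H1)(a). Let $\Gamma$ be its subgroup generated by the sequences $y_{t,j}$, for integers $t,j\ge1$. It is countably infinite. By choosing representatives, we identify each finite subset of $\Gamma$ with a subset of $G$, for almost all $n$ in the sense of the ultrafilter.

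Let $f_n$ be uniformly bounded functions of $S\subset G$, and let $f$ be a function of a Bernoulli$(r)$ set $S\subset\Gamma$. Say that $f_n$ *converges locally* to $f$ if, for every $\gamma>0$, some function $f^0$ of finitely many sites satisfies
$$\|f-f^0\|_2<\gamma,\qquad\lim_n\|f_n-f^0\|_2<\gamma.$$
Local convergence implies convergence in law. It respects sums, products, inequalities and translations by $\Gamma$. It also respects the substitution $S\mapsto S\setminus\Lambda$ for finite $\Lambda$, whose norm on $L^2$ is at most $(1-r)^{-|\Lambda|/2}$.

For $x,x'\in\Gamma$, the functions $\lim_n\mathbb E[Q_S^t(x,x')\mid S\cap\Lambda]$ form a bounded martingale in $\Lambda$. By (3.11), $Q_S^t(x,x')$ converges locally to its limit, which we denote by $\bar Q_S^t(x,x')$.

We obtain equivariant operators $0\le\bar Q_S^t\le I$ on $\ell^2(\Gamma)$. They decrease in $t$, and they increase when finitely many points are removed from $S$. They satisfy $\mathbb E\,\bar Q_S^t(0,0)\ge\alpha-r$. Finally, for finite $\Lambda$, each entry of the resolvent identity involves only a finite sum, so the identity passes to the limit:

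$$\bar Q^t_{S\setminus\Lambda}-\bar Q^t_S=t\,\bar Q_S^tD_{S\cap\Lambda}\bar Q^t_{S\setminus\Lambda}.\tag{3.12}$$

STEP 5 (*an effective aperture*). As $\Lambda$ increases to $\Gamma$, the operators $\bar Q^t_{S\setminus\Lambda}$ increase strongly to an operator $C_t$. By Kolmogorov's zero–one law, $C_t$ is deterministic. It commutes with translations, so it is a Fourier multiplier $w_t$ with $0\le w_t\le1$.

In the limit, (3.12) becomes $C_t-\bar Q_S^t=t\,\bar Q_S^tD_SC_t$, that is,
$$\bar Q_S^t=C_t^{1/2}\big(I+tC_t^{1/2}D_SC_t^{1/2}\big)^{-1}C_t^{1/2}.$$
Thus (3.1) holds on $\Gamma$ with $C_t^{1/2}$ in place of $\Pi$. As $t\to\infty$, the functions $w_t$ decrease to a function $w$. Let $C_\infty$ be the corresponding multiplier. The local limit $\bar q^t$ of $q^t$ then decreases to
$$\bar q=\inf_{v\in\ell^2(S\setminus\{0\})}\big|C_\infty^{1/2}(e_0-v)\big|^2,\qquad\text{with}\quad\mathbb E\bar q\ge\alpha-r>0.$$

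Let $h$ be the component of $C_\infty^{1/2}e_0$ orthogonal to $C_\infty^{1/2}\ell^2(S\setminus\{0\})$. The function $C_\infty^{1/2}h$ has spectrum in $\{w>0\}$, vanishes on $S\setminus\{0\}$ and equals $\bar q$ at $0$. With positive probability, $\bar q>0$ and $0\notin S$. Theorem 2.4(ii) therefore forces $r<|\{w>0\}|$. Hence $r<|\{w>\delta\}|$ for some $\delta>0$.

By Theorem 2.4(i), almost surely some $f$ with spectrum in $\{w>\delta\}$ vanishes on $S\setminus\{0\}$ and has $f(0)=1$. For every $v\in\ell^2(S\setminus\{0\})$,
$$1=|\langle f,e_0-v\rangle|\le\delta^{-1/2}|f|\,\big|C_\infty^{1/2}(e_0-v)\big|.$$
So $\bar q>0$ almost surely. Since $\lim_n\mathbb P(q^t<c)\le\mathbb P(\bar q\le c)$ for every $t$, this proves (3.10). $\square$

## REFERENCES

BORICHEV, A., SODIN, M. and WEISS, B. (2018). Spectra of stationary processes on $\mathbb Z$. In *50 Years with Hardy Spaces* 141–157. Birkhäuser, Cham.

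CANDÈS, E. J. and FERNANDEZ-GRANDA, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* **67** 906–956.

CANDÈS, E. J. and ROMBERG, J. (2006). Quantitative robust uncertainty principles and optimally sparse decompositions. *Found. Comput. Math.* **6** 227–254.

DIAB, N. and BATENKOV, D. (2026). Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670.

DONOHO, D. L. (1992). Superresolution via sparsity constraints. *SIAM J. Math. Anal.* **23** 1309–1331.

DONOHO, D. L., JAVANMARD, A. and MONTANARI, A. (2013). Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inform. Theory* **59** 7434–7464.

DONOHO, D. L., JOHNSTONE, I. M., HOCH, J. C. and STERN, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54** 41–81.

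DONOHO, D. L. and TANNER, J. (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA* **102** 9446–9451.

FARRELL, B. (2011). Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices. *J. Fourier Anal. Appl.* **17** 733–753.

FRIEDGUT, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* **18** 27–35.

GAMBOA, F. and GASSIAT, E. (1997). Bayesian methods and maximum entropy for ill-posed inverse problems. *Ann. Statist.* **25** 328–350.

HAGHIGHATSHOAR, S. and ABBE, E. (2017). Polarization of the Rényi information dimension with applications to compressed sensing. *IEEE Trans. Inform. Theory* **63** 6858–6868.

HELSON, H. and LOWDENSLAGER, D. (1958). Prediction theory and Fourier series in several variables. *Acta Math.* **99** 165–202.

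KUDEKAR, S., KUMAR, S., MONDELLI, M., PFISTER, H. D., ŞAŞOĞLU, E. and URBANKE, R. (2017). Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory* **63** 4298–4316.

MCMULLEN, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* **17** 179–184.

MONTANARI, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommunications* **19** 385–403.

MORGENSHTERN, V. I. and CANDÈS, E. J. (2016). Super-resolution of positive sources: the discrete setup. *SIAM J. Imaging Sci.* **9** 412–444.

O'DONNELL, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press.

OLEVSKII, A. and ULANOVSKII, A. (2008). Universal sampling and interpolation of band-limited signals. *Geom. Funct. Anal.* **18** 1029–1052.

RUDIN, W. (1962). *Fourier Analysis on Groups*. Interscience, New York.

TAO, T. (2005). An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.* **12** 121–127.

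TROPP, J. A. (2008). On the linear independence of spikes and sines. *J. Fourier Anal. Appl.* **14** 838–858.

TULINO, A., VERDÚ, S., CAIRE, G. and SHAMAI, S. (2007). The Gaussian erasure channel. In *Proc. IEEE Internat. Symp. Inform. Theory*.

WU, Y. and VERDÚ, S. (2010). Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inform. Theory* **56** 3721–3748.

WU, Y. and VERDÚ, S. (2012). Optimal phase transitions in compressed sensing. *IEEE Trans. Inform. Theory* **58** 6241–6263.

ZIEGLER, G. M. (1995). *Lectures on Polytopes*. Springer, New York.
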